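# How Deep Should the HOO Tree Be? The Exact Convergence Rate of POLY-HOOT

Claude

*Autonomous unpublished manuscript*

## Abstract

POLY-HOOT (Mao et al., 2020) plans in continuous spaces by placing a Hierarchical Optimistic Optimization (HOO) bandit at every node of a Monte-Carlo search tree. Each bandit has a polynomial bonus and a cap $\bar H$ on the depth of its partition. The published guarantee requires only that the cap be large enough. We ask how large it may be. For Lipschitz problems with $m$-dimensional actions and search depth $D$, we determine the worst-case error up to constant factors, for every budget $n$, every cap and almost all bonus exponents. The algorithm is consistent if and only if $\bar H\to\infty$ and $2^{\Lambda\bar H}=o(n)$, for an explicit $\Lambda>D-1$. The published condition can contradict this one: we give a noiseless two-step problem on which every cap that it admits fails. With the best cap and bonus the error has order $n^{-1/P^*}$, where $P^*$ solves an explicit equation and grows linearly in $D$. The published exponent, in comparison, is doubly exponentially small in $D$. Even so, no tuning matches the rate $n^{-1/(mD+2)}$ of a uniform grid.

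## 1 Introduction

Monte-Carlo tree search (MCTS) treats each node of a look-ahead tree as a bandit problem (Kocsis and Szepesvári, 2006). For continuous actions, a natural choice of bandit is HOO (Bubeck et al., 2011), which refines a partition of the action space where rewards look high. This combination is known as HOOT (Mansley et al., 2011). Mao et al. (2020) made two changes to it to obtain a convergence guarantee. Their algorithm, POLY-HOOT, uses a polynomial exploration bonus and stops refining the partition at a depth $\bar H$.

The cap has received much less attention than the bonus. In a single stationary bandit, raising it costs only computation, since HOO converges with no cap at all. Accordingly, the analysis of POLY-HOOT bounds the cap only from below.

Inside a search tree the situation is different. Every new arm leads to a new child node, whose bandit has to learn from the beginning. A region of actions that looks poor receives few visits, and HOO spreads those visits almost evenly over the arms of the region. If there are too many arms, no child is visited often enough to learn, and the region continues to look poor. In this paper we measure this effect exactly.

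**Contributions.** First, we bound the regret of HOO on non-stationary arms, with explicit dependence on the cap. Second, we prove matching upper and lower bounds on the error of POLY-HOOT, which give a necessary and sufficient condition for consistency. It follows that Theorem 1 of Mao et al. (2020) does not hold with a constant independent of $n$, and our bound replaces it. Third, we optimize over all caps and polynomial bonuses. For fixed $m$, the best convergence exponent has order $1/D$.

**Related Work.** The induction over levels with a polynomial bonus is due to Shah et al. (2019), and Mao et al. (2020) extended it to HOO. Dam (2025) treats stochastic transitions and power-mean backups, starting from the bandit theorem of Mao et al. and its one-sided condition on the cap. In these last two papers the convergence exponent shrinks at least geometrically with $D$. Quinteiro et al. (2021) analyze capped HOO with a logarithmic bonus on stationary arms, and leave the tree case open. We know of no earlier lower bound for any of these HOO-based planners.

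For progressive widening, Auger et al. (2013) prove consistency when the number of children is a small power of the visit count. The idea that width must be limited relative to exploration is therefore theirs. Our lower bounds adapt the chain of decoys of Coquelin and Munos (2007), whose analysis was corrected by Orseau and Munos (2024). On a fixed finite tree, such a chain causes a long but finite delay. Here the delay grows with the cap and can consume the whole budget. Feng et al. (2023) study simple regret for Lipschitz arms that converge at a known deterministic rate.

**Outline.** Section 2 fixes the model, and Section 3 describes the algorithm and assumptions. Section 4 states the results, Section 5 evaluates them for specific parameters, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Markov Decision Processes

The action space is $A=[0,1]^m$ with the maximum norm $\|\cdot\|$. Action $a$ in state $s$ yields a random reward $R(s,a)$ and leads deterministically to the state $s\circ a$. The discount factor is $\gamma\in(0,1)$. Given a search depth $D\ge2$ and a leaf oracle $\hat V$, put $V_D=\hat V$ and
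$$Q_j(s,a)=\mathbb E R(s,a)+\gamma V_{j+1}(s\circ a),\qquad V_j(s)=\sup_a Q_j(s,a).$$
A *return from level $j$* is the discounted sum of the rewards at levels $j,\dots,D-1$ and the oracle value at level $D$. We normalize so that rewards, oracle values and returns lie in $[-1,0]$.

At the root state $s_0$, the optimal value $V^*$ satisfies $|V_0(s_0)-V^*(s_0)|\le\gamma^D\|\hat V-V^*\|_\infty$. We therefore measure the error against $V_0(s_0)$.

### 2.2 Monte-Carlo Tree Search

A node of level $j$ is a sequence of $j$ actions. Each node of level $j<D$ has its own bandit agent. In one simulation, the agents choose actions from the root down to level $D$, and each receives the return from its own level. After $n$ simulations the output $\hat V_n$ is the average return at the root. Given the past, a return from state $s$ at level $j$ has mean at most $V_j(s)$.

### 2.3 Hierarchical Optimistic Optimization

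The cell of depth $0$ is $A$. A cell of depth $h$ is halved along coordinate $1+(h\bmod m)$ into a left (lower) and a right (upper) child. Write $|v|$ for the depth of a cell $v$ and $x_v$ for its center, and let $\rho=2^{-1/m}$. We use two geometric facts.

- **(G1)** The sides of a cell of depth $h$ have lengths in $[\rho^h/2,\,2\rho^h]$.
- **(G2)** If $v$ is neither $u$ nor a descendant of $u$, then $x_v$ is not in the interior of $u$. Indeed, either the two interiors are disjoint, or $v$ is an ancestor of $u$ and $x_v$ lies on the hyperplane that splits $v$. In particular, all centers are distinct.

After $t$ rounds, let $T_v$ be the number of rounds that passed through $v$, and let $\hat\mu_v$ be their average reward. For $1\le|v|\le\bar H$, set
$$U_v=\hat\mu_v+\big(\phi(t)/T_v\big)^{1/p}+\nu\rho^{|v|},\tag{1}$$
with $U_v=\infty$ if $T_v=0$. The middle term is the *bonus*. The original HOO has $\phi(t)=2\ln t$ and $p=2$. Put $B_v=U_v$ at depth $\bar H$. At smaller depths put $B_v=\min\{U_v,\max(B_{v'},B_{v''})\}$, where $v',v''$ are the children of $v$.

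In round $t+1$ the agent starts at $A$ and repeatedly moves to the child with the larger $B$-value, going right on ties. It stops at the first cell that is unvisited or has depth $\bar H$, and plays the arm of that cell. A *branch* is a chain of nested cells of depths $1,\dots,\bar H$.

## 3 Algorithm: POLY-HOOT with an Arbitrary Cap

POLY-HOOT is the search of Section 2.2 with the agents of Section 2.3, specified as follows.

**1. Polynomial Bonus.** At level $j$, Mao et al. use the bonus $t^{\alpha^{(j)}/\xi^{(j)}}T_v^{\eta^{(j)}-1}$. This is (1) with $\phi(t)=t^{\sigma_j}$ and $p=p_j$, where
$$p_j=\frac1{1-\eta^{(j)}},\qquad \sigma_j=\frac{\alpha^{(j)}}{\xi^{(j)}(1-\eta^{(j)})}.$$
We allow all $p_j\ge2$ and $\sigma_j\in(0,1)$, with no relation between levels. We fix $\nu\ge4$.

**2. Arms.** Mao et al. allow any arm within a cell. We take the center.

**3. Clock.** As in their analysis, $t$ counts the rounds of the agent itself. Their pseudocode passes the global simulation index instead. The counterexample of Section 5 holds under both conventions.

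### 3.1 Analysis Setup

A state is *terminal* if all rewards and oracle values from it onward are zero. For every $j<D$ and every non-terminal state $s$, we assume the following about $f=Q_j(s,\cdot)$ and $f^*=\sup f$.

**Assumption 1 (Smoothness).** Some maximizer $x^*$ satisfies $f^*-f(x)\le\|x-x^*\|$ for all $x$.

**Assumption 2 (Near-optimality dimension $d$).** For every $h\ge0$, at most $C_*\rho^{-hd}$ cells of depth $h$ contain a point $x$ with $f^*-f(x)\le4\nu\rho^h$.

Here $d\in[0,m]$, and $C_*$ is a constant that is sufficiently large in terms of $m,D,\gamma,\nu$. For $d=m$, Assumption 2 is automatic. Let $\mathfrak M_d$ be the resulting class of MDPs, and define
$$\mathcal E_d(n,\bar H)=\sup_{\mathfrak M_d}\big(V_0(s_0)-\mathbb E\hat V_n\big).$$

We write $\|\cdot\|_q$ for the $L^q$ norm. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $m,D,d,\gamma,\nu,C_*,q$ and the bonus exponents. They never depend on $n$ or $\bar H$.

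## 4 Main Results

Theorem 1 gives the error of POLY-HOOT. Theorem 2 is the bandit estimate behind its upper bound. They are proved in Appendices B and A, respectively.

### 4.1 The Exact Rate of POLY-HOOT

For $0\le k\le D-1$, define
$$\pi_k=\frac1{\sigma_0\cdots\sigma_{k-1}},\qquad \Lambda_k=\sum_{i=1}^k\pi_i,\qquad \theta_k=\frac{p_k+d}{1-\sigma_k},$$
$$\tilde r_k=\pi_k\theta_k-\sum_{i=1}^k\pi_i(m+p_{i-1}),\qquad r_k=\max\{1,\tilde r_k\}.$$
Thus $\pi_0=1$, $\Lambda_0=0$ and $r_0=\theta_0$. Put $\Lambda=\Lambda_{D-1}$ and
$$\Phi(n,\bar H)=\min\Big\{1,\ \rho^{\bar H}+\sum_{k=0}^{D-1}\Big(\frac{2^{\Lambda_k\bar H}}n\Big)^{1/r_k}\Big\}.$$

**Theorem 1.** *The following hold for all $n,\bar H\ge1$.*

*A. Upper bound: If no $\tilde r_k$ equals $1$, then for every MDP in $\mathfrak M_d$ and every $q\in[1,\infty)$,*
$$\|\hat V_n-V_0(s_0)\|_q\lesssim\Phi(n,\bar H).$$
*If some $\tilde r_k$ equals $1$, this holds with that $r_k$ replaced by any fixed number in $(1,2]$.*

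*B. Lower bound: If $d=m$, or if $r_1=\dots=r_{D-1}=1$, then $\mathcal E_d(n,\bar H)\gtrsim\Phi(n,\bar H)$.*

*C. A single hard instance: There is an MDP $\mathcal M^\circ\in\mathfrak M_0$, depending only on $m,D,\gamma$, with deterministic rewards and $\hat V=V^*$, on which*
$$V^*(s_0)-\hat V_n\gtrsim\min\{1,\ \rho^{\bar H}+2^{\Lambda\bar H}/n\}.$$
*If $n\le c\,2^{\Lambda\bar H}$, then all but $O(n^{\sigma_0})$ simulations on $\mathcal M^\circ$ begin with an action at distance at least $1/2$ from the optimal one.*

*Proof sketch.* There are three steps.

**1. The lag of a cell.** A cell of width $\delta$ contains about $2^{\bar H}\delta^m$ arms, and each arm lags behind its limiting value while its child learns. The confidence bound of the cell becomes valid once the bonus covers the combined lag. Theorem 2 turns this into a regret bound.

**2. Induction.** Suppose a child needs $N$ visits to reach accuracy $\delta$. By Step 1, the confidence bounds of its parent at level $j$ reach that accuracy after about $(2^{\bar H}\delta^{m+p_j}N)^{1/\sigma_j}$ visits. The exploration of a level-$k$ agent alone requires $N=\delta^{-\theta_k}$. Iterating up to the root gives the $k$-th term of $\Phi$.

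**3. Tightness.** In a cell that looks poor, HOO gives no arm more than a constant multiple of an equal share of the cell's exploration. This holds however deep the partition is. A decoy action at each level then forces the delay of Step 2. ∎

Parts A and C immediately give the answer to the question in the title.

**Corollary 1 (Threshold for the cap).** *Fix any bonus exponents and any $d$, and let $\bar H$ depend on $n$. Then $\mathbb E\hat V_n\to V_0(s_0)$ for every MDP in $\mathfrak M_d$ if and only if*
$$\bar H\to\infty\qquad\text{and}\qquad \Lambda^{-1}\log_2n-\bar H\to\infty.$$

Since Theorem 1 is tight, we can also optimize the algorithm. The next result is proved in Appendix C.

**Corollary 2 (Best cap and bonus).** *Let $d=m$ and $P=\max_k(m\Lambda_k+r_k)$. Then $\min_{\bar H}\Phi(n,\bar H)\asymp n^{-1/P}$, and this order is attained at $\bar H=(m/P)\log_2n+O(1)$. The minimum of $P$ over all bonus exponents is the unique solution $P^*>mD+2$ of*
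$$\prod_{k=1}^{D-1}\frac{P-km}{P-km-2}=1+\frac{2(P-1)}{mP}.\tag{2}$$
*It is attained, with no $\tilde r_k$ equal to $1$, by taking $p_k=2$ and*
$$\sigma_k=1-\frac{m+2}{P^*-km}\quad(k\le D-2),\qquad 0<\sigma_{D-1}<1-\frac{m+2}{P^*-(D-1)m}.$$
*For fixed $m$ and $D\to\infty$,*
$$P^*\sim\frac{mD}{1-(1+2/m)^{-m/2}}.$$

**Remark 1 (Comparison with a grid).** By Assumption 1, some sequence of actions on an $\varepsilon$-grid loses at most $D\varepsilon$. The MOSS algorithm has regret $O(\sqrt{Jn})$ on $J$ arms (Audibert and Bubeck, 2009). Running it on the $J\asymp\varepsilon^{-mD}$ grid sequences gives error $O(n^{-1/(mD+2)})$ for the best $\varepsilon$. Every tuning of POLY-HOOT is therefore polynomially slower in the worst case. The ratio $P^*/(mD+2)$ tends to $e/(e-1)$ as $D\to\infty$ and then $m\to\infty$.

**Remark 2 (Dependence on the ambient dimension).** The attraction of HOO is that its exponent depends on $d$ and not on $m$. This property is lost in a tree. Although $\mathcal M^\circ$ has $d=0$, part C shows that its error is $\gtrsim n^{-1/(1+m\Lambda)}$ for every cap, and $\Lambda>D-1$.

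**Remark 3 (Logarithmic bonus).** With $\phi(t)=2\ln t$ and $p=2$, the error on $\mathcal M^\circ$ is bounded below by a constant whenever $2^{\bar H}\ge C\ln n$; see Appendix B.3. This covers the uncapped algorithm, and also the cap $\lceil\log n\rceil$ chosen by Quinteiro et al. (2021).

### 4.2 Capped HOO in the Non-Stationary Setting

Consider one agent with exponents $p\ge2$ and $\sigma\in(0,1)$, and put $\theta=(p+d)/(1-\sigma)$. Let $f:A\to[-1,0]$ satisfy Assumptions 1 and 2. In round $t$ the agent plays $X_t$ and receives
$$Y_t=f(X_t)+\omega_t-L_t\in[-1,0].$$
The noise $\omega_t$ and the lag $L_t$ are adapted to a filtration $(\mathcal F_t)$ and satisfy
$$|\omega_t|\le1,\qquad\mathbb E[\omega_t\mid\mathcal F_{t-1}]=0,\qquad\mathbb E[L_t\mid\mathcal F_{t-1}]\ge0.$$
Define the excess lag of an arm $x$ and the excess regret of the agent by
$$Z_x(\varepsilon)=\sup_{N\ge0}\sum_{t\le N:\,X_t=x}(L_t-\varepsilon),\qquad Z(\varepsilon)=\sup_{N\ge0}\sum_{t\le N}(f^*-Y_t-\varepsilon).$$
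Both are nonnegative and nonincreasing in $\varepsilon$.

**Theorem 2.** *For every integer $1\le H\le\bar H$ and every $q\in[1,\infty)$,*
$$\|Z(3\nu\rho^H)\|_q\lesssim\rho^{H(1-\theta)}+\sum_{l=0}^H\rho^l\Big(2^{\bar H}\rho^{l(m+p-1)}\max_x\|Z_x(\rho^l/8)\|_{q/\sigma}\Big)^{1/\sigma},$$
*with a constant independent of $H$.*

The first term is the cost of the agent's own exploration. The sum is the cost of waiting for its arms, and it vanishes when $L_t=0$. This is why a large cap is harmless in a single stationary bandit. The theorem requires no independence between arms.

## 5 Examples

**The published parameters.** Theorem 1 of Mao et al. takes $d'>d$ and prescribes, in our notation,
$$\sigma_j=1-1/p_j,\qquad p_{j-1}=p_j(1+d'+p_j).$$
Then $p_{k-1}\ge\theta_k$, so $\tilde r_k<0$ for $k\ge1$. Our Theorem 1 gives, for every $d$,
$$\mathcal E_d(n,\bar H)\asymp\min\Big\{1,\ \rho^{\bar H}+n^{-1/\theta_0}+\frac{2^{\Lambda\bar H}}n\Big\}.\tag{3}$$
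Since $\theta_0\ge p_0^2\ge2^{2^D}$, the doubly exponential loss is a property of these parameters, and no sharper analysis can remove it.

**A counterexample.** The same theorem asserts an error $O(n^{-\zeta})$, with $\zeta>0$, whenever $\rho^{\bar H}<n^{\eta^{(0)}-1}$. Its proof treats the size of the HOO tree as a constant, although this hypothesis makes it grow with $n$. The last term of (3) is lost in that step.

For $D=2$, the instance $\mathcal M^\circ$ has the two rewards
$$-\frac\gamma{16}\|a_0\|\qquad\text{and}\qquad-\frac12\|a_1\|\min\Big\{1,\ \frac18+2(1-\|a_0\|)\Big\}.$$
Playing $0$ twice is optimal. A large first action costs a little and reduces the cost of a mistake in the second step. Each $Q$-function in the search is a negative multiple of $\|a\|$, so the assumptions of Mao et al. hold with $d=0$.

Take $m\ge7$, $d'=1$, $\eta^{(1)}=1/2$ and $\xi^{(1)}=268$. Their recursion gives $\eta^{(0)}=7/8$, $\xi^{(0)}=32$ and $\alpha^{(0)}=7/2>3$, as their theorem requires. Here $\Lambda=8/7$, and their condition on the cap reads $2^{\bar H}>n^{m/8}\ge n^{1/\Lambda}$. By Theorem 1C, the error is bounded away from zero for all $n$ and every admissible cap. For $D=2$ the proof uses only the first action of each non-root agent, so the choice of clock does not matter.

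**Three tunings compared.** The experiments of Mao et al. use $p_j=2$ and $\sigma_j=1/2$ at every level, a choice that their theorem does not cover. For $d=m$ we get $\Lambda=2^D-2$ and $r_k=2m+4$, hence $P=m2^D+4$.

Table 1 compares the tunings for $m=d=2$. In this case (2) reduces to $P^2-(4D-1)P+2D=0$.

| Method | $D=2$ | $D=3$ | $D=4$ |
|---|---|---|---|
| Exponents of the published theorem | $\ge120$ | $\ge17160$ | $\ge2.9\times10^8$ |
| Exponents of the published experiments | 12 | 20 | 36 |
| Optimal exponents (Corollary 2) | 6.37 | 10.42 | 14.45 |
| Uniform grid (Remark 1) | 6 | 8 | 10 |

*Table 1: The value of $P$ in the rate $n^{-1/P}$, computed from the formulas above. The first three rows use the best cap.*

## 6 Conclusions

The cap in POLY-HOOT must be bounded from both sides. We have found the exact condition for consistency, the worst-case error on Lipschitz problems, and the best polynomial bonus.

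When $d<m$ and some $r_k$ with $k\ge1$ exceeds $1$, we do not know whether the corresponding term of $\Phi$ is necessary. Corollaries 1 and 2 and equation (3) do not depend on that case. Our results concern fixed search depth, deterministic transitions and mean backups. It would be useful to find the corresponding threshold for the power-mean algorithm of Dam (2025).

## Broader Impact

This work is theoretical. Its practical message is that a finer action partition can make a tree-search planner worse, even with an exact model and no noise.

## A Proof of Theorem 2

Fix nested cells $A=v_0^*\supset v_1^*\supset\dots\supset v_{\bar H}^*$ containing $x^*$. We first bound the $U$-values of this branch from below, and then bound the regret cell by cell.

### A.1 Approximate optimism

Call a time $t\ge1$ *noisy* if, after $t$ rounds, some $v_h^*$ with $h\ge1$ has a count $T\ge t^\sigma$ and the noise in these $T$ rounds sums to less than $-\frac12T(t^\sigma/T)^{1/p}$. As $p\ge2$, that sum is then less than $-\frac12\sqrt{Tt^\sigma}$.

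The process $\exp\big(\sum(-\lambda\omega_s-\lambda^2/2)\big)$, with the sum over rounds through $v_h^*$, is a supermartingale. Taking $\lambda=\frac12\sqrt{t^\sigma/T}$ bounds the probability of the above event, for fixed $t,h,T$, by $e^{-t^\sigma/8}$. Only $h,T\le t$ can occur, so $t$ is noisy with probability at most $t^2e^{-t^\sigma/8}$. Hence the last noisy time $\tau$, taken as $0$ if there is none, satisfies $\|\tau\|_q\lesssim1$.

For $0\le l\le H$, define
$$S_l=\sum_{u\subseteq v_l^*}Z_{x_u}(\rho^l/8),\qquad\tau_l=\big(8\rho^{l(p-1)}S_l\big)^{1/\sigma},$$
where $u$ ranges over cells of depths $1$ to $\bar H$. The sum has fewer than $2\cdot2^{\bar H}\rho^{lm}$ terms. By Minkowski's inequality,
$$\|\tau_l\|_q\lesssim\Big(2^{\bar H}\rho^{l(m+p-1)}\max_x\|Z_x(\rho^l/8)\|_{q/\sigma}\Big)^{1/\sigma}.\tag{4}$$
Define the nonincreasing function
$$e(t)=\rho^H+\mathbf 1\{t\le\tau\}+2\sum_{l=0}^H\rho^l\,\mathbf 1\{t\le\tau_l\}.$$
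We claim that after every round $t\ge1$,
$$U_{v_h^*}\ge f^*-e(t)\qquad(1\le h\le\bar H).\tag{5}$$

If $t\le\max(\tau,\tau_0)$, then $e(t)\ge1$ and (5) is trivial. Otherwise, let $k\le H$ be the largest index such that $t>\tau_l$ for all $l\le k$. Since $\rho\ge1/2$, we have $\rho^k\le e(t)$.

Let $T$ and $b$ be the count and the bonus of $v_h^*$. If $T=0$ or $b\ge1$, then $U_{v_h^*}\ge0\ge f^*$. Assume therefore that $b<1$, so that $T>t^\sigma$. Put $y=\max(b,\rho^h,\rho^k)$, and let $l$ be the largest integer with $\rho^l\ge y$. Then $0\le l\le\min(h,k)$ and $\rho^l\le2y$. Because $t>\tau_l$,
$$T=t^\sigma b^{-p}\ge t^\sigma\rho^{-lp}\ge8\rho^{-l}S_l.$$

The rounds through $v_h^*$ consist of all plays of the arms $x_u$ with $u\subseteq v_h^*$, and $v_h^*\subseteq v_l^*$. Their total lag is therefore at most $T\rho^l/8+S_l\le Ty/2$. Their average noise is at least $-b/2$, since $t>\tau$. By Assumption 1 and (G1), $f\ge f^*-2\rho^h$ on $v_h^*$. Thus
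$$U_{v_h^*}\ge f^*-2\rho^h-\frac b2-\frac y2+b+\nu\rho^h\ge f^*+\frac{b+\rho^h-y}2\ge f^*-\rho^k.$$
This proves (5). By Lemma 3 in Appendix D, every cell on the path of round $t+1$ has $U\ge f^*-e(t)$.

### A.2 Regret from one cell

Write $\delta_v=\nu\rho^{|v|}$, and call $v$ *bad* if $f^*-f>4\delta_v$ throughout $v$. Let $\mathcal C$ consist of the cells of depth at most $H$ that have no bad strict ancestor and are either bad or of depth $H$. These are the leaves of a full binary tree. By Assumption 2, at most $2C_*\rho^{-hd}$ of them have depth $h$. Since $p\ge2$,
$$\sum_{v\in\mathcal C}\big(1+\delta_v^{-1}+\delta_v^{1-p}\big)\lesssim\rho^{H(1-p-d)}\le\rho^{H(1-\theta)}.\tag{6}$$

Fix $N$ and consider the first $N$ rounds. Set aside the rounds that stop strictly above $\mathcal C$, and the last round through each cell of $\mathcal C$. At most one round stops at each strict ancestor, so the rounds set aside have total regret at most $2|\mathcal C|$.

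For a cell $v\in\mathcal C$ visited at least twice, let $t_v+1$ be its last round. Let $n_v$ be the number of its earlier rounds, and let $\mathrm{Reg}_v$ be the sum of $f^*-Y_t$ over them. The inequality $U_v\ge f^*-e(t_v)$ gives
$$\mathrm{Reg}_v\le n_v\big(e(t_v)+\delta_v\big)+n_v(N^\sigma/n_v)^{1/p}\le n_ve(t_v)+2\delta_vn_v+N^\sigma\delta_v^{1-p}.\tag{7}$$
For the second inequality, distinguish whether or not $n_v\ge N^\sigma\delta_v^{-p}$.

If $v$ is not bad, then $\delta_v=\nu\rho^H$ and we keep (7). If $v$ is bad, define
$$W_v=\sup_{t\ge0}\sum_{s\le t\text{ through }v}\big(Y_s-f(X_s)-\delta_v\big).$$
By Hoeffding's lemma, the exponential of $8\delta_v$ times this sum is a supermartingale. Hence $\mathbb P(W_v\ge z)\le e^{-8\delta_vz}$ and $\|W_v\|_q\lesssim\delta_v^{-1}$. Since $v$ is bad, $3\delta_vn_v\le\mathrm{Reg}_v+W_v$. Substituting this into (7) yields
$$\mathrm{Reg}_v\le3n_ve(t_v)+3N^\sigma\delta_v^{1-p}+2W_v.\tag{8}$$

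### A.3 Completing the proof

The rounds counted by the different $n_v$ are disjoint, and those of $v$ occur no later than $t_v$. As $e$ is nonincreasing,
$$\sum_vn_ve(t_v)\le\sum_{t=1}^Ne(t)\le\rho^HN+\tau+2\sum_{l=0}^H\rho^l\tau_l.$$
By (6) and Young's inequality,
$$3N^\sigma\sum_v\delta_v^{1-p}\le CN^\sigma\rho^{H(1-p-d)}\le\rho^HN+C'\rho^{H(1-\theta)}.$$
Summing (7) and (8) therefore gives
$$\sum_{t\le N}(f^*-Y_t)\le(4+2\nu)\rho^HN+C\rho^{H(1-\theta)}+3\tau+6\sum_{l=0}^H\rho^l\tau_l+2\sum_{v\in\mathcal C\text{ bad}}W_v.$$
Only the first term on the right depends on $N$, and $4+2\nu\le3\nu$. The other terms thus bound $Z(3\nu\rho^H)$. Taking $L^q$ norms and using (4) and (6) proves the theorem. ∎

## B Proof of Theorem 1

### B.1 The upper bound

Give every pair of a node and an arm its own independent sequence of reward samples. Each node then has an infinite sequence of returns, determined by the samples in its subtree. The search reveals an initial segment of this sequence. We may therefore analyze each node as the root of its own search.

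For $j\le k$, define $\Lambda_{k,k}=0$, $r_{k,k}=\theta_k$ and
$$\Lambda_{j,k}=\frac{1+\Lambda_{j+1,k}}{\sigma_j},\qquad r_{j,k}=\max\Big\{1,\ \frac{r_{j+1,k}-m-p_j}{\sigma_j}\Big\}.$$
If the last fraction equals $1$, let $r_{j,k}$ instead be any fixed number in $(1,2]$.

Clearly $\Lambda_{0,k}=\Lambda_k$. Without the maximum, the second recursion ends at $\tilde r_k$. Once the fraction is at most $1$, all subsequent fractions are negative, with or without the maximum, because $m+p_j\ge3$. Hence $r_{0,k}=r_k$, with the stated modification when $\tilde r_k=1$.

**Proposition 1.** *Let $c_j=(48\nu)^{D-j}$. For every node of level $j$, every $q\in[1,\infty)$ and every $\varepsilon\in[c_j\rho^{\bar H},1]$, the excess regret of the node satisfies*
$$\|Z(\varepsilon)\|_q\lesssim\sum_{k=j}^{D-1}2^{\Lambda_{j,k}\bar H}\varepsilon^{1-r_{j,k}}.$$

*Proof. Base case.* At level $D$, and at terminal states, every return equals the value. Hence $Z=0$.

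*Induction step.* Consider a non-terminal node of level $j$ with state $s$. Its agent faces the problem of Section 4.2 with $f=Q_j(s,\cdot)$. The noise $\omega_t$ is the centered immediate reward. The lag is $L_t=\gamma\big(V_{j+1}(s\circ X_t)-Y_t'\big)$, where $Y'_t$ is the return of the child. Since $\gamma<1$, the excess lag $Z_x(\varepsilon)$ is at most the excess regret of the child reached by $x$.

Let $H$ be the least integer with $3\nu\rho^H\le\varepsilon$. Then $H\ge1$ and $\rho^H\ge\varepsilon/(6\nu)\ge8c_{j+1}\rho^{\bar H}$. Thus $H\le\bar H$, and the induction hypothesis applies at each $\rho^l/8$ with $l\le H$. Using it with the moment $q/\sigma_j$ in Theorem 2, we get
$$\|Z(\varepsilon)\|_q\lesssim\varepsilon^{1-\theta_j}+\sum_{k=j+1}^{D-1}2^{\Lambda_{j,k}\bar H}\sum_{l=0}^H\rho^{\,l\left(1-(r_{j+1,k}-m-p_j)/\sigma_j\right)}.$$
The inner sum is $\lesssim\varepsilon^{1-r_{j,k}}$. ∎

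To prove part A, take
$$\varepsilon=c_0\rho^{\bar H}+\sum_{k=0}^{D-1}\big(2^{\Lambda_k\bar H}/n\big)^{1/r_{0,k}}.$$
If $\varepsilon>1$ there is nothing to prove. Otherwise $V_0(s_0)-\hat V_n\le\varepsilon+Z(\varepsilon)/n$, and Proposition 1 gives $\|Z(\varepsilon)\|_q/n\lesssim\varepsilon$.

In the other direction, $\hat V_n-V_0(s_0)$ is at most an average of $n$ bounded martingale differences. The $L^q$ norm of that average is $\lesssim n^{-1/2}\le n^{-1/r_0}$. This proves part A.

### B.2 Slow problems

All problems in this section have deterministic, nonpositive rewards and $\hat V=V^*=0$. The state records the actions taken so far and becomes terminal by level $D$.

Let $M,N\ge1$. A problem starting at level $j$ is *$(\delta,M,N)$-slow* if all its returns lie in $[-M\delta,0]$ and, for every integer $1\le t\le N$, the first $t$ returns of the search have average at most $-\delta$. At level $0$, slowness implies
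$$V^*(s_0)-\hat V_n\ge\delta\min\{1,\ N/(2n)\}.\tag{9}$$

Given a $(\delta,M,N)$-slow problem $G$ at level $j+1$, define a problem $G^+$ at level $j$ as follows. The first action $a$ earns $-\gamma\delta\|a\|/4$. The problem then continues as $G$, with all rewards multiplied by
$$\chi(a)=\min\Big\{1,\ \frac1{4M}+2(1-\|a\|)\Big\}.$$

**Lemma 1 (Adding a level).** *Suppose that $M\delta\le1$ and $4\nu\rho^{\bar H}\le\gamma\delta$. Let the agent at level $j$ use (1) with any nonnegative, nondecreasing $\phi$. Then $G^+$ is $(\gamma\delta/8,\,8M+2,\,N^+)$-slow for $N^+=1$, and for every $N^+\ge1$ with*
$$\phi(N^+)\le c\,2^{\bar H}N\delta^{m+p}.$$
*The constant $c$ depends only on $M,m,p,\nu,\gamma$.*

*Proof.* Write $\Delta=\gamma\delta$. The returns of $G^+$ lie in $[-(M+\frac14)\Delta,0]$, as required.

The cube $\Gamma=[0,\frac12]^m$ is a cell of depth $m$. Call $x_u$ an *inner arm* if $u\subseteq\Gamma$. An inner arm has $\chi=1$, so its average return is at most $-\Delta$ as long as it has been played at most $N$ times. By (G2), every other arm has norm at least $1/2$, and so has returns at most $-\Delta/8$. It suffices to show that no inner arm is played more than $N$ times in the first $N^+$ rounds. This is clear for $N^+=1$.

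Consider the branch containing the decoy action $(1,\dots,1)$. On its cell of depth $l$ we have $\chi\le\frac1{4M}+4\rho^l$. Every return there is at least
$$-\frac\Delta4-M\Delta\Big(\frac1{4M}+4\rho^l\Big)\ge-\frac\Delta2-\nu\rho^l.$$
Hence $U\ge-\Delta/2$ on this branch at all times. By Lemma 3, the same holds on the path of every round.

Let $h$ be the least integer with $\nu\rho^h\le\Delta/4$. Then $m\le h\le\bar H$ and $\rho^h\ge\Delta/(8\nu)$. Assume inductively that no inner arm has been played more than $N$ times after $t$ rounds, where $t+1\le N^+$.

Suppose that round $t+1$ passes through a previously visited cell $w\subseteq\Gamma$ of depth $h$. Since $\hat\mu_w\le-\Delta$ and $U_w\ge-\Delta/2$, the bonus of $w$ is at least $\Delta/4\ge\rho^h$. Therefore
$$T_w\le\phi(t)\rho^{-hp}.\tag{10}$$
If this round replays an inner arm $x_u$, then $|u|=\bar H$ and the path does pass through such a cell $w$. All returns lie in an interval of length at most $8\nu(M+1)\rho^h$, so Lemma 4(b) gives
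$$T_u\le C\,2^{h-\bar H}\phi(t)\rho^{-hp}\le C'\,2^{-\bar H}\phi(N^+)\delta^{-m-p}.$$
For small $c$ this is at most $N/2<\lfloor N\rfloor$. Hence $T_u+1\le N$, which completes the induction. ∎

The next lemma supplies a starting point at any accuracy.

**Lemma 2 (A slow bandit).** *Let $h\ge1$ and $h+m<\bar H$. For each level $k$ there is a problem that terminates after one step, satisfies Assumptions 1 and 2, and has the following property. For all $1\le t\le\max\{1,c\rho^{-h\theta_k}\}$, the first $t$ returns have average at most $-c\rho^h$. If $d=m$, all its returns lie in $[-\rho^h/2,0]$.*

*Proof.* We drop the index $k$. Mark the cell $A$. For a marked cell of depth $l$, mark both children if $\lfloor(l+1)d/m\rfloor>\lfloor ld/m\rfloor$, and mark only the left child otherwise. The number of marked cells of depth $l$ lies in $[\rho^{-ld}/2,\rho^{-ld}]$.

Call the left children of the marked cells of depth $h+m$ *targets*, and let $\Sigma$ be the set of their centers. The reward is
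$$f(a)=-\tfrac12\operatorname{dist}(a,\Sigma).$$
Assumption 1 is immediate. For every $l$, the set $\Sigma$ is covered by at most $\rho^{-ld}$ cells of depth $l$. By (G1), boundedly many cells of that depth lie within distance $8\nu\rho^l$ of each of them. This gives Assumption 2. On a marked cell of depth $l\le h+m$ we have $f\ge-\rho^l$. If $d=m$, all cells are marked, and the last assertion follows.

Let $1\le t\le c\rho^{-h\theta}$. After $t$ rounds, some marked cell $v$ of depth $h$ has $T_v\le2t\rho^{hd}$. For small $c$, the bonuses of $v$ and its descendants are at least
$$\big(t^{\sigma-1}\rho^{-hd}/2\big)^{1/p}\ge\nu\rho^h.$$
These cells thus have $U\ge(\nu-1)\rho^h$. An ancestor of $v$ of depth $l$ has $U\ge(\nu-1)\rho^l$. By Lemma 3, $U\ge\frac34\nu\rho^h$ along the path of round $t+1$.

Suppose that this path enters a target $u$, with parent $w$ and sibling $u'$. Since $\hat\mu_w\le0$ and $\nu\rho^{|w|}=\nu\rho^h/2$, the bonus of $w$ is at least $\rho^h$. Thus $T_w\le t^\sigma\rho^{-hp}$, and Lemma 4(a) gives $T_u\le C_0T_{u'}$. Also $T_{u'}\ge1$, because ties go right.

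It follows that $T_u\le(C_0+1)T_{u'}$ for every target at every time in the stated range. So at least a fraction $1/(C_0+2)$ of the rounds enter no target. By (G1) and (G2), each such round plays an arm at distance at least $\rho^{h+m+1}/4$ from $\Sigma$. This proves the bound on the average. ∎

### B.3 Completing the proof of Theorem 1

Each application of Lemma 1 divides $\delta$ by at least $8$ and increases $M\delta$ by at most $\delta/4$. If we start with $M\delta\le1/2$, the condition $M\delta\le1$ therefore persists, and all returns stay in $[-1,0]$. With the polynomial bonus, we may take the successive values of $N$ to satisfy
$$N_j\gtrsim\big(2^{\bar H}N_{j+1}\delta^{m+p_j}\big)^{1/\sigma_j},\tag{11}$$
where $\delta$ is the initial accuracy.

*Part C.* At level $D-1$, take the reward $-\|a\|/2$. The first arm played has norm $3/4$, so this problem is $(\frac14,2,1)$-slow. Define $\mathcal M^\circ$ by adding $D-1$ levels. The construction depends only on $m,D,\gamma$. Every non-terminal $Q$-function has the form $-\lambda\|a\|$ with $c\le\lambda\le1/2$, so $\mathcal M^\circ\in\mathfrak M_0$.

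Every arm has norm at least $\rho^{\bar H}/4$, so the error is $\gtrsim\rho^{\bar H}$. This settles part C for bounded $\bar H$. For $\bar H$ above a constant, Lemma 1 applies at every level. Then (11) gives $N_0\gtrsim2^{\Lambda\bar H}$, and (9) gives the stated error bound.

For $n\le N_0$, inequality (10) holds at the root with a constant $h$. Hence inner arms are played $O(n^{\sigma_0})$ times in total, which is the last assertion of part C.

With the logarithmic bonus, Lemma 1 allows $N_0=\exp(c2^{\bar H})$ on the same MDP. This proves Remark 3.

*Part B.* Since $\mathfrak M_0\subseteq\mathfrak M_d$ and $\Lambda_k\le\Lambda$, part C accounts for $\rho^{\bar H}$ and for every term with $r_k=1$. Fix $k$ with $r_k>1$. By hypothesis, either $k=0$ or $d=m$.

Place the problem of Lemma 2 at level $k$. If $k\ge1$, it is slow with $\delta\asymp\rho^h$, a constant $M$, $M\delta\le1/2$ and $N_k\gtrsim\rho^{-h\theta_k}$. In that case add $k$ levels to it. There is a constant $h_0$ such that both lemmas apply whenever $1\le h\le\bar H-h_0$. By (11), we obtain an MDP in $\mathfrak M_d$ whose error is at least $c\rho^h$ for all
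$$n\le c\,2^{\Lambda_k\bar H}\rho^{-hr_k}.$$

Given $n$, take the least $h\ge1$ satisfying this inequality. Then
$$\rho^h\asymp x:=\min\big\{1,(2^{\Lambda_k\bar H}/n)^{1/r_k}\big\}.$$
If $h\le\bar H-h_0$, this MDP has error $\gtrsim x$. Otherwise $x\lesssim\rho^{\bar H}$, and $\mathcal M^\circ$ has error $\gtrsim x$. Thus $\mathcal E_d$ dominates, up to a constant, each of the $D+1$ terms of $\Phi$ truncated at $1$. ∎

## C Proof of Corollary 2

**The cap.** If $\rho^{\bar H}\ge n^{-1/P}$, then $\Phi\ge n^{-1/P}$. Otherwise $2^{\bar H}>n^{m/P}$, and a term with $m\Lambda_k+r_k=P$ is at least $n^{-1/P}$. When $2^{\bar H}\asymp n^{m/P}$, all terms are $\lesssim n^{-1/P}$.

**The equation.** Denote the left side of (2) by $\Pi(P)$. On $[mD+2,\infty)$ it decreases to $1$, while the right side increases to $1+2/m$. At $P=mD+2$, the last factor of $\Pi$ already equals $1+2/m$. So there is a unique solution $P^*>mD+2$.

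**No tuning is better.** Given the exponents and the corresponding $P$, define
$$y_k=\frac1{\pi_k}\Big(P+\sum_{i=1}^k\pi_ip_{i-1}\Big).$$
Then $y_0=P$ and $y_{k+1}=\sigma_ky_k+p_k$. The inequality $P\ge m\Lambda_k+\tilde r_k$ is equivalent to $y_k\ge\theta_k$, that is, to
$$\sigma_ky_k\le y_k-p_k-m.$$
It follows that $y_{k+1}\le y_k-m$. Hence $0<y_k\le P-km$ and
$$0<\sigma_k\le\bar\sigma_k:=1-\frac{m+2}{P-km}.$$
Taking $k=D-1$ shows that $P>mD+2$.

Let $\bar\pi_k$ and $\bar\Lambda$ be computed from the $\bar\sigma_k$, so that $\Lambda\ge\bar\Lambda$. The numbers $z_k=\bar\pi_k(P-km)$ satisfy
$$z_k=\bar\pi_{k+1}\big(P-(k+1)m-2\big)=z_{k+1}-2\bar\pi_{k+1}.$$
The first equality gives $z_{D-1}=P\,\Pi(P)$. The second telescopes to
$$2\bar\Lambda=P\big(\Pi(P)-1\big).\tag{12}$$
Now $P\ge1+m\Lambda\ge1+m\bar\Lambda$. By (12), this says $\Pi(P)\le1+2(P-1)/(mP)$, so $P\ge P^*$.

**Attainment.** Take the stated exponents, and define $y_k$ with $P^*$ in place of $P$. Then $y_k=P^*-km$. This equals $\theta_k$ for $k\le D-2$ and exceeds $\theta_k$ for $k=D-1$. By (2) and (12), $1+m\Lambda=P^*$. Therefore
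$$\tilde r_k=P^*-m\Lambda_k>1\quad(k\le D-2),\qquad\tilde r_{D-1}<P^*-m\Lambda=1.$$
So $P=P^*$, and no $\tilde r_k$ equals $1$.

**Asymptotics.** For fixed $a>m$, as $D\to\infty$,
$$\ln\Pi(aD)\to\int_0^1\frac{2\,dx}{a-mx}=-\frac2m\ln\Big(1-\frac ma\Big).$$
By monotonicity, $P^*/D$ converges to the solution of $(1-m/a)^{-2/m}=1+2/m$. This solution is $a=m/\big(1-(1+2/m)^{-m/2}\big)$. ∎

## D Technical Lemmas

Both lemmas are deterministic and hold for any $\phi\ge0$. Counts and indices are those after $t$ rounds, and "the path" is the path of round $t+1$. The first is a standard property of HOO (Bubeck et al., 2011).

**Lemma 3.** *If $U_v\ge\beta$ for every cell $v$ of some branch, then $U_u\ge\beta$ for every cell $u$ of positive depth on the path.*

*Proof.* Induction from depth $\bar H$ upward gives $B_v\ge\beta$ on the branch. The chosen cell of depth $1$ therefore has $B\ge\beta$. The $B$-values do not decrease along the path, and $U\ge B$. ∎

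**Lemma 4 (Even spreading).** *Suppose that the path passes through a cell $w$ of depth $h\ge1$ with $T_w\le M\phi(t)\rho^{-hp}$. Suppose also that the rewards recorded in $w$ lie in an interval of length $M\rho^h$. There are constants $C_0,C$, depending only on $M,\nu,p$, such that:*

*(a) every cell $u$ of the path strictly below $w$, with sibling $u'$, has $T_u\le C_0T_{u'}$;*

*(b) every cell $u$ of the path at or below $w$ has $T_u\le C\,2^{h-|u|}\phi(t)\rho^{-hp}$.*

*Proof.* Both claims are trivial if $T_u=0$, and (b) is trivial for $u=w$. So let $u$ lie strictly below $w$ with $T_u\ge1$. Then $\phi(t)>0$. Also $B_{u'}\le B_u<\infty$, so $T_{u'}\ge1$.

Let $y$ be the lower end of the reward interval. No descendant of $u'$ has a count above $T_{u'}$. Therefore
$$y+\big(\phi(t)/T_{u'}\big)^{1/p}\le B_{u'}\le B_u\le y+(M+\nu)\rho^h+\big(\phi(t)/T_u\big)^{1/p}.$$
Write $z_u=T_u\rho^{hp}/\phi(t)$, which is at most $M$. The last display becomes
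$$T_u/T_{u'}\le\big(1+(M+\nu)z_u^{1/p}\big)^p.\tag{13}$$
This proves (a), with $C_0=\big(1+(M+\nu)M^{1/p}\big)^p$.

By (a), the count of each cell of the path below $w$ is at most a fraction $\vartheta=C_0/(1+C_0)<1$ of its parent's count. Hence $z_u\le M\vartheta^i$ when $|u|=h+i$. Inserting this in (13) gives the sharper bound
$$T_u/T_{u'}\le\kappa_i:=\big(1+(M+\nu)(M\vartheta^i)^{1/p}\big)^p.$$
The fraction at depth $h+i$ is thus at most $\kappa_i/(1+\kappa_i)\le\kappa_i/2$. Since $\prod_{i\ge1}\kappa_i<\infty$, multiplying these fractions proves (b). ∎
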